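# Plug-and-Play Methods Can Diverge with Optimally Trained Lipschitz Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods insert a trained denoiser into a proximal algorithm. Ryu et al. (2019) gave convergence conditions for a strongly convex data term and a denoiser with $\varepsilon$-Lipschitz residual, and they trained denoisers under this constraint. It was later shown that the exact minimizer of the *unconstrained* training loss needs no strong convexity. We show that this fails for the exact minimizer of the *constrained* loss. For every $\varepsilon>0$, every bounded $\varepsilon$-Lipschitz map on $\mathbb R^m$ is uniformly approximated by a slice of the optimally trained residual of some prior on $\mathbb R^{m+2}$. This yields a three-pixel inpainting problem on which PnP-FBS and PnP-ADMM with unit step size have no fixed point, although PnP-FBS converges once the constraint is loosened by 1%. It also shows that the PnP-FBS step-size interval of Ryu et al. is sharp, up to endpoints, even under optimal training. In contrast, optimal training among averaged denoisers makes PnP-FBS converge, at the standard step sizes, for every smooth convex data term with a minimizer. Our priors are synthetic, and training is over all maps obeying the constraint rather than over a fixed architecture.

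## 1. Introduction

A standard way to reconstruct an image is to solve
$$\underset{z\in\mathbb R^d}{\text{minimize}}\quad f(z)+g(z),$$
where $f$ penalizes disagreement with the measurements and $g$ is a regularizer. Forward-backward splitting (FBS) and ADMM access $g$ only through its proximal operator. Plug-and-play methods (Venkatakrishnan et al., 2013) use a denoiser $H$ in place of that operator.

Ryu et al. (2019) analyzed these methods under a condition on the residual $R=I-H$:
$$\|R(y)-R(y')\|\le\varepsilon\|y-y'\|\qquad\text{for all }y,y'.\tag{A}$$
For $\mu$-strongly convex $f$ and step size $\alpha$, they proved that PnP-FBS converges if $\nabla f$ is $L$-Lipschitz and
$$(1+\varepsilon)\max\{|1-\alpha\mu|,|1-\alpha L|\}<1,\tag{1}$$
and that PnP-ADMM converges if
$$\varepsilon<1,\qquad \alpha\mu>\frac{\varepsilon}{1+\varepsilon-2\varepsilon^2}.\tag{2}$$
They then trained networks for Gaussian denoising while enforcing (A) by real spectral normalization. Both conditions exclude inpainting, where $\mu=0$.

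These proofs use the constraint but not the training, and there is good reason to expect training to help. The unconstrained minimizer of the training loss is the minimum mean squared error (MMSE) denoiser. It is a gradient field, and PnP-FBS with this denoiser is a descent method without strong convexity (Xu et al., 2020). The simplest bad examples for (A), such as a constant residual, are not trained denoisers of any kind.

**Contribution of this paper.** We ask how far (1) and (2) can be relaxed when $H$ is the *best* denoiser satisfying (A) for some prior.

Our main result is that optimal training can produce any bounded $\varepsilon$-Lipschitz residual, to any accuracy, along a slice with two extra pixels (Theorem 1). Thus strong convexity cannot simply be dropped: an inpainting problem can have no fixed point at all (Theorem 2). In our example, the Lipschitz constraint itself destroys convergence. Moreover, (1) is sharp up to the case of equality, and the step-size bound in (2) is sharp up to a factor $1+O(\varepsilon^2)$ (Theorem 4).

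Theorems 1 and 2 also cover other constraints, such as $\operatorname{Lip}(2H-I)\le1+2\varepsilon$. For this family we find the exact threshold. Optimal training guarantees convergence of PnP-FBS for all priors with finite second moment, all smooth convex $f$ with a minimizer, and all $0<\alpha<2/L$, if and only if $\varepsilon=0$ (Theorems 2 and 5).

### 1.1 Prior work

**Plug-and-play: Lipschitz residuals.** The analysis of Ryu et al. underlies recent guarantees for score-based and flow-based denoisers (Shrestha & Fu, 2026; Sommerhoff & Moeller, 2026). Liu et al. (2021) use a restricted eigenvalue condition in place of strong convexity.

**Plug-and-play: MMSE and gradient denoisers.** Gribonval (2011) identified the MMSE denoiser as the proximal operator of a possibly nonconvex function. Convergence results followed (Xu et al., 2020; Park et al., 2023; Pritchard & Parhi, 2025). Gradient structure can also be built into the network (Hurault et al., 2022; Pritchard & Parhi, 2026). Reehorst & Schniter (2019) observed that common denoisers lack this structure. Our results show that under (A), unlimited data and capacity and exact optimization need not restore it.

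**Training under Lipschitz constraints.** Bredies et al. (2024) study risk minimization over all nonexpansive maps, proving existence of minimizers and consistency of empirical minimization. Their setting is the closest to ours. Convergence theorems for averaged denoisers (Sun et al., 2019) typically assume that a fixed point exists, as Nair et al. (2021) point out. We know of no earlier divergence example for the exact minimizer of a Lipschitz-constrained denoising risk.

## 2. Optimally trained denoisers and PnP fixed points

A *prior* is a probability distribution on $\mathbb R^d$ with finite second moment. Let $X$ follow the prior, let $Z$ be an independent standard Gaussian vector, and let $p$ be the density of $Y=X+\sigma Z$. The risk of $H=I-R$ is
$$\mathcal L(R)=\mathbb E\|H(Y)-X\|^2=\mathcal L(s)+\int\|R-s\|^2p,$$
where $s(y)=y-\mathbb E[X\mid Y=y]$ is the MMSE residual.

For $\beta,\varepsilon\ge0$, not both zero, define
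$$\mathcal C(\beta,\varepsilon)=\{R:\operatorname{Lip}(R-\beta I)\le\beta+\varepsilon\}.$$
The case $\beta=0$ is Assumption (A). The cases $\beta=1/2$ and $\beta=1$ are the constraints $\operatorname{Lip}(2H-I)\le1+2\varepsilon$ and $\operatorname{Lip}(H)\le1+\varepsilon$. For $\varepsilon=0$ and $0<\beta<1$, the constraint says that $H$ is $\beta$-averaged.

The risk has a unique minimizer $R^\star$ in $\mathcal C(\beta,\varepsilon)$ (Lemma 6). We call $H^\star=I-R^\star$ the **optimally trained denoiser**.

For convex differentiable $f$, we consider the iterations
$$z^{k+1}=H(z^k-\alpha\nabla f(z^k))\tag{PnP-FBS}$$
and
$$z^{k+1}=\operatorname{Prox}_{\alpha f}(z^k)-R\big(2\operatorname{Prox}_{\alpha f}(z^k)-z^k\big).\tag{PnP-DRS}$$
The second is PnP-ADMM after a change of variables (Ryu et al., 2019). A point $z$ is fixed by PnP-FBS exactly when $z+\alpha\nabla f(z)$ is fixed by PnP-DRS. Hence either method has a fixed point if and only if some $z$ solves
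$$R(z-\alpha\nabla f(z))=-\alpha\nabla f(z).\tag{3}$$

## 3. Divergence under optimal training

We write points of $\mathbb R^m\times\mathbb R^2$ as $(x,w)$ and residuals as $R=(R_x,R_w)$.

**Theorem 1 (Universality of optimal training).** *Let $\beta\ge0$ and $\varepsilon,\eta,B>0$. Let $G:\mathbb R^m\to\mathbb R^m$ be bounded and $\varepsilon$-Lipschitz. There exist $\sigma>0$ and a prior on $\mathbb R^{m+2}$, with positive continuous density and exponential tails, such that*
$$\|R^\star(x,w)-(G(x),-\varepsilon w)\|\le\eta\qquad\text{for all }x\in\mathbb R^m,\ \|w\|\le B.$$
*Moreover, $R_w^\star(x,0)=0$ for all $x$, and*
$$\operatorname{Lip}(s)\le(1+\eta)\varepsilon,\qquad\mathcal L(R^\star)\le(1+\eta)\mathcal L(s).$$

The last line says that the MMSE denoiser barely violates the constraint, and that the constraint costs almost nothing in risk. Since the approximation holds for all $x$, it can rule out fixed points altogether.

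**Theorem 2 (Inpainting without a fixed point).** *Let $\beta\ge0$, $\varepsilon,\eta>0$, and $\Lambda=2\beta+\varepsilon$. There exist $\sigma>0$ and a prior on $\mathbb R\times\mathbb R^2$ with the following properties for $f(x,w)=\frac12\|w-b\|^2$.*

*(a) If*
$$\Lambda|1-\alpha|<\alpha\tag{4}$$
*and $\|b\|\le1-\Lambda|1-\alpha|/\alpha$, then PnP-FBS and PnP-ADMM with $H^\star$ have no fixed point. In particular, they do not converge from any starting point.*

*(b) If the denoiser is instead optimally trained in $\mathcal C(\beta,(1+\eta)\varepsilon)$, then PnP-FBS converges for every $b$, every $\alpha\in(0,1]$, and every starting point.*

Condition (4) always allows $\alpha=1$. For $\beta=0$, it allows every step size that (1) or (2) would certify if the missing pixel were observed, that is, with $\mu=L=1$.

**Corollary 3 (Typical measurements).** *Let an image consist of $n$ independent blocks with the prior of Theorem 2. Train optimally on $\mathbb R^{3n}$ with the same $\beta,\varepsilon,\sigma$. Observe the $w$-pixels of a random image, with white Gaussian noise of any fixed variance, and let $f$ be the sum of the blockwise data terms. For each $\alpha$ satisfying (4), there is $c>0$ such that neither method has a fixed point with probability at least $1-e^{-cn}$.*

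Next we turn to step sizes. Define
$$q_{\rm FBS}(\mu)=(1+\varepsilon)|1-\alpha\mu|,\qquad q_{\rm DRS}(\mu)=\frac{1+\varepsilon|1-\alpha\mu|}{1+\alpha\mu}.$$

**Theorem 4 (Sharpness of the step sizes).** *Let $\beta=0$, $\varepsilon,\alpha>0$, $0<r<B$, and $\mu_1,\mu_2\ge0$. On $\mathbb R^2\times\mathbb R^2$, let*
$$f(x,w)=\tfrac{\mu_1}2\|x\|^2+\tfrac{\mu_2}2\|w\|^2.$$
*Fix either method, and assume its function $q$ satisfies $q(\mu_1)>1$. There exist a prior and $\sigma>0$ such that the following hold.*

*(a) With $H^\star$, we have $\inf_k\|z^{k+1}-z^k\|>0$ whenever $z^0=(x^0,0)$ and $\|x^0\|\ge r$.*

*(b) Assume also that $q(\mu_2)<1$ and $\alpha\mu_1\le2$. There is $\eta_0>0$ such that, for every $R$ satisfying (A) with $\mathcal L(R)\le\mathcal L(R^\star)+\eta_0$, the iterates are bounded and $\inf_k\|z^{k+1}-z^k\|>0$ whenever $r\le\|x^0\|\le B$ and $\|w^0\|\le B$.*

The left side of (1) equals $\max\{q_{\rm FBS}(\mu),q_{\rm FBS}(L)\}$. Whenever it exceeds $1$, taking $\{\mu_1,\mu_2\}=\{\mu,L\}$ gives a counterexample. Likewise, $q_{\rm DRS}(\mu)>1$ when $\alpha\mu<\varepsilon/(1+\varepsilon)$, which matches (2) up to a factor $1+O(\varepsilon^2)$ as $\varepsilon\to0$.

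Part (b) shows that the failure survives a small training error. It includes inpainting, with $\mu_1=0$ and $\alpha\mu_2=1$.

At $\varepsilon=0$, training does help. The class $\mathcal C(\beta,0)$ contains constant residuals, for which inpainting may have no fixed point, but risk minimization excludes this behavior.

**Theorem 5 (Convergence at $\varepsilon=0$).** *Let $0<\beta<1$, and let $H^\star$ be optimally trained in $\mathcal C(\beta,0)$ for any prior and any $\sigma>0$. Assume $f$ is convex, has a minimizer, and has an $L$-Lipschitz gradient. Then PnP-FBS converges from every starting point for $0<\alpha<2/L$.*

## 4. How the constraint steers the denoiser

We outline Theorem 1 here and prove it in Section 7.

We construct a noisy density $p\approx e^{-V/\sigma^2}$ that is very small inside a tube $\|w\|\lesssim t$. Outside the tube, $\nabla V$ obeys the constraint, and training reproduces it.

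Above each point $\bar x$ of a fine lattice, we place four points just outside the tube, at the corners of a square. At these corners, $\nabla V$ is close to $(G(\bar x),-\varepsilon w)$. These values nearly exhaust the Lipschitz constant, so they nearly determine every admissible residual on the whole square.

Different lattice points use differently rotated squares. The values $G(\bar x)$ are therefore collected from different sides of the tube, and they need not fit together into a gradient along its axis.

## 5. Conclusion

Optimal training under (A) does not remove the need for an assumption such as strong convexity. Nor does it enlarge the step-size interval of PnP-FBS, except possibly at the endpoints. Stronger guarantees need further information about the prior, the data term, or the architecture.

Our examples are worst cases. The tube has very small probability, so the constants $c$ in Corollary 3 and $\eta_0$ in Theorem 4 are very small. We make no claim about natural images or about the minimizer within a fixed spectrally normalized network.

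## 6. Preliminaries

Write $\ell=\beta+\varepsilon$ and $\mathcal C=\mathcal C(\beta,\varepsilon)$. Let $J$ be the quarter turn of $\mathbb R^2$, and let $D$ denote the Jacobian. We use Tweedie's formulas
$$s=-\sigma^2\nabla\log p,\qquad Ds(y)=I-\sigma^{-2}\operatorname{Cov}(X\mid Y=y).$$
We also use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

**Lemma 6.** *The minimizer $R^\star$ exists, is unique, and commutes with every orthogonal symmetry of the prior. If $R_n\in\mathcal C$ and $\mathcal L(R_n)\to\mathcal L(R^\star)$, then $R_n\to R^\star$ uniformly on compact sets.*

*Proof.* Differences of members of $\mathcal C$ are $2\ell$-Lipschitz, and $p$ is positive and continuous. Hence an $L^2(p)$-Cauchy sequence in $\mathcal C$ converges uniformly on compact sets. So $\mathcal C$ is closed and convex in $L^2(p)$, and $R^\star$ is the projection of $s$ onto it. The projection inequality gives $\mathcal L(R)-\mathcal L(R^\star)\ge\int\|R-R^\star\|^2p$. The symmetry claim follows from uniqueness. ∎

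**Lemma 7.** *Let $F$ be $\ell$-Lipschitz, and let $y=\sum_j\lambda_jy_j$ be a convex combination with $\sum_j\lambda_j\|y_j-y\|^2\le\rho^2$. Suppose $\|F(y_j)-(c-\ell'y_j)\|\le\xi$ for all $j$, where $c$ is a vector and $0\le\ell'\le\ell$. Then*
$$\|F(y)-(c-\ell'y)\|^2\le(\ell^2-\ell'^2)\rho^2+2\ell\rho\xi+\xi^2.$$

*Proof.* The left side equals
$$\sum_j\lambda_j\big(\|F(y)-(c-\ell'y_j)\|^2-\ell'^2\|y-y_j\|^2\big).$$
Bound the first norm by $\ell\|y-y_j\|+\xi$ and apply Cauchy–Schwarz. ∎

**Lemma 8.** *Let $f(z)=\frac12\langle z-\bar z,A(z-\bar z)\rangle$ with $0\preceq\alpha A\preceq I$. For every prior, PnP-FBS with the MMSE denoiser converges from every starting point.*

*Proof.* The function $\psi=-\sigma^2\log p$ is real analytic and coercive, and $\nabla^2\psi\preceq I$. Put $Q=I-\alpha A$ and $u^k=Q^{1/2}(z^k-\bar z)$. Then $u^{k+1}=u^k-\nabla\Psi(u^k)$, where
$$\Psi(u)=\psi(\bar z+Q^{1/2}u)+\tfrac12\langle u,(I-Q)u\rangle.$$
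This function is analytic and coercive, with $\nabla^2\Psi\preceq I$. So $u^k$ is bounded and
$$\Psi(u^{k+1})\le\Psi(u^k)-\tfrac12\|\nabla\Psi(u^k)\|^2.$$
A bounded gradient sequence of an analytic function with this decrease converges (Absil et al., 2005). Therefore $z^{k+1}=H(\bar z+Q^{1/2}u^k)$ converges. ∎

**References.** Lemma 7 quantifies the classical fact that a nonexpansive map which is isometric on a set is affine on its convex hull; see Ciosmak (2021) for related uses. Lemma 8 combines the descent property of Xu et al. (2020) with analyticity. Step 1 of Lemma 10 is a uniform version of a standard small-noise limit (Darbon & Langlois, 2021). The coercivity estimate in the proof of Theorem 5 follows an idea of Brezis & Haraux (1976).

## 7. Proofs of main results

### 7.1 Construction of the potential

**Lemma 9.** *Let $0<\delta\le1/4$, and let $G:\mathbb R^m\to\mathbb R^m$ be bounded and $(1-2\delta)$-Lipschitz. For all large $t$, there is a smooth $V:\mathbb R^m\times\mathbb R^2\to\mathbb R$, bounded with bounded derivatives and invariant under $w\mapsto Jw$, such that:*

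1. *$-(1+\delta)I\preceq\nabla^2V\preceq\delta I$.*
2. *$V\le-1$ when $\|w\|\ge t+1$.*
3. *$\|\nabla V(y)-\nabla V(y')\|\le\|y-y'\|$ for all $y,y'\in\{V\le0\}$.*
4. *For each $\bar x\in\delta\mathbb Z^m$, there are a unit vector $\theta$, a vector $g$, and scalars $\rho,a$ with*
$$\|g-G(\bar x)\|\le\delta,\qquad|\rho-t|\le1,\qquad0\le\rho-a\le3\delta/t,$$
*such that the four points $y_j=(\bar x,\rho J^j\theta)$ satisfy $V(y_j)\le-\delta/2$ and $\nabla V(y_j)=(g,-aJ^j\theta)$.*

*Proof.* Write $w=\rho\theta$ with $\theta$ on the unit circle. The tangential gradient $\nabla_\theta$ is a vector orthogonal to $\theta$. Constants in $O(\cdot)$ are independent of $t$ and of the points considered. Put $\xi=\delta^2/12$.

**Step 1: Definition.** Let $A=1+\sup\|G\|$. The functions
$$x\mapsto\frac{2A^2}{\delta}\sum_{j=1}^m\sin\Big(\frac{\delta x_j}{2A}+\phi_j\Big)$$
have Hessians of norm at most $\delta/2$. At any given point, their gradients range over $[-A,A]^m$ as the phases vary. A fine grid of phases therefore gives finitely many such functions $U_i$, and an index $i(\bar x)$ for each lattice point, with
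$$\|\nabla U_{i(\bar x)}(\bar x)-G(\bar x)\|\le\xi.$$

Choose disjoint subsets $S_i$ of the circle, each made of four closed arcs permuted by $J$. Fix an interior point $\theta_i\in S_i$. Take a smooth $J$-invariant partition of unity $\{\zeta_i\}$ with $\zeta_i=1$ on $S_i$, and set
$$U(x,\theta)=\sum_i\zeta_i(\theta)U_i(x).$$
Then $\|\nabla_x^2U\|\le\delta/2$. Writing $\Delta$ for the difference between values at two points, there is $C_0$ such that
$$\|\Delta\nabla_xU\|\le\tfrac14\|\Delta x\|+C_0\|\Delta\theta\|,\qquad\|\Delta\nabla_\theta U\|\le C_0(\|\Delta x\|+\|\Delta\theta\|).\tag{5}$$

Set $K=18C_0^2+4C_0+1$. Call $\{\|x-\bar x\|\le\xi\}\times S_{i(\bar x)}$ the *window* of $\bar x$. Using translates of finitely many bump functions, choose a smooth $J$-invariant $\kappa(x,\theta)\in[\delta,K]$ with bounded derivatives, equal to $K$ outside the windows and to $\delta$ near each $(\bar x,\theta_{i(\bar x)})$.

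Choose three smooth functions of one variable:

- $\zeta$ takes values in $[0,1]$, vanishes on $[0,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\omega$ is supported in $[-2,2]$, and $\omega(u)=u$ on $[-1,1]$.
- $h$ satisfies $h'(r)=(1+\delta/2)r$ near $0$, $h(r)=r-1$ near $1$, and $h'(r)=0$ for large $r$. Also, $0\le h''\le1+\delta/2$ on $[0,1]$, and $-\delta/2\le h''\le0$ on $[1,\infty)$.

In particular, $0\le h'\le1$. Define
$$V=\zeta(\rho/t)\,U-t^2h(\rho/t)+t^{-1}(\kappa-U)\,\omega(\rho-t).$$

**Step 2: Properties 1, 2, and 4.** The first term has Hessian $\operatorname{diag}(\zeta\nabla_x^2U,0)+O(1/t)$. The second depends only on $w$, with Hessian eigenvalues $-h''(r)$ and $-h'(r)/r$ at $r=\rho/t$. The third has Hessian $O(1/t)$. This proves property 1.

We have $V\le-t+O(1)$ for $\rho\ge t+1$, which proves property 2. Similarly, $V>0$ for $\rho\le t-1$.

For $\rho\ge t-1$, the gradient is $\nabla V=(g,-a\theta+n/\rho)$, where $n\perp\theta$ and
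$$\begin{aligned}
g&=\nabla_xU+t^{-1}\omega(\rho-t)\nabla_x(\kappa-U),\\
n&=\nabla_\theta U+t^{-1}\omega(\rho-t)\nabla_\theta(\kappa-U),\\
a&=th'(\rho/t)-t^{-1}\omega'(\rho-t)(\kappa-U).
\end{aligned}$$
When $|\rho-t|\le1$, we have $a=t-(\kappa-U)/t$ and $V=U-t(\rho-t)+O(1/t)$. Hence
$$t(\rho-a)=\kappa-V+O(1/t).\tag{6}$$

Given $\bar x$, take $\theta=\theta_{i(\bar x)}$ and $\rho=t+(U_{i(\bar x)}(\bar x)+\delta)/t$. At the points $y_j$, we get
$$V=-\delta+O(1/t),\qquad n=0,\qquad g=\nabla U_{i(\bar x)}(\bar x)+O(1/t).$$
By (6), $t(\rho-a)=2\delta+O(1/t)$. This proves property 4.

**Step 3: Property 3.** Take two points of $\{V\le0\}$, and mark the values of $\rho,\theta,a,n,\kappa$ at the second with primes. We first claim that
$$\rho\rho'-aa'=\tfrac12(\rho+a)(\rho'-a')+\tfrac12(\rho'+a')(\rho-a)\ge\kappa+\kappa'-O(1/t).\tag{7}$$
If both radii are at most $t+1$, this follows from (6). Otherwise, say $\rho'>t+1$. Then $\rho'-a'\ge1/2$ and $\rho+a\ge t-2$. The first summand is thus at least $2K$ for large $t$, and the second is nonnegative. This proves (7).

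Using $n\perp\theta$ and $n'\perp\theta'$, we have the identities
$$\|\Delta y\|^2=\|\Delta x\|^2+|\Delta\rho|^2+\rho\rho'\|\Delta\theta\|^2,$$
$$\|\Delta\nabla V\|^2=\|\Delta g\|^2+|\Delta a|^2+aa'\|\Delta\theta\|^2+\|\Delta(n/\rho)\|^2+2\Big\langle\theta-\theta',\frac a{\rho'}n'-\frac{a'}\rho n\Big\rangle.$$
Let $N=\|\Delta x\|+|\Delta\rho|+\|\Delta\theta\|$. The formulas for $g,n,a$ give
$$\Delta g=\Delta\nabla_xU+O(N/t),\qquad\Delta n=\Delta\nabla_\theta U+O(N/t),\qquad|\Delta a|\le\tfrac\delta2|\Delta\rho|+O(N/t).$$
Also, $n=O(1)$ and $|a/\rho'|\le2$, while $\Delta(n/\rho)$ and $a/\rho'-a'/\rho$ are $O(N/t)$. Together with (7), these bounds give
$$\|\Delta\nabla V\|^2-\|\Delta y\|^2\le\Xi-\|\Delta x\|^2-\tfrac12|\Delta\rho|^2-(\kappa+\kappa')\|\Delta\theta\|^2+O(N^2/t),\tag{8}$$
where $\Xi=\|\Delta\nabla_xU\|^2+4\|\Delta\theta\|\|\Delta\nabla_\theta U\|$. We now show that
$$\Xi\le(1-\delta)\|\Delta x\|^2+(\kappa+\kappa'-\delta)\|\Delta\theta\|^2.\tag{9}$$

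If one point lies outside all windows, then $\kappa+\kappa'-\delta\ge K$. By (5) and Young's inequality, $\Xi\le\frac38\|\Delta x\|^2+K\|\Delta\theta\|^2$, which gives (9).

If both points lie in windows, then $\nabla_\theta U=0$ at both. If the window is the same, $\|\Delta\nabla_xU\|\le\frac\delta2\|\Delta x\|$. If the windows belong to $\bar x\ne\bar x'$, then $\|\Delta x\|\ge\delta/2$, and
$$\|\Delta\nabla_xU\|\le\|G(\bar x)-G(\bar x')\|+4\xi\le(1-2\delta)\|\Delta x\|+6\xi\le(1-\delta)\|\Delta x\|.$$
So (9) holds in all cases.

The right side of (8) is therefore at most
$$-\delta\|\Delta x\|^2-\tfrac12|\Delta\rho|^2-\delta\|\Delta\theta\|^2+O(N^2/t),$$
which is nonpositive for large $t$. ∎

### 7.2 Analysis of training

**Lemma 10.** *Let $V:\mathbb R^d\to\mathbb R$ be smooth and bounded, with bounded derivatives and $\nabla^2V\preceq I/2$. Assume $\nabla V$ is $\varepsilon'$-Lipschitz on $\{V\le0\}$, where $\varepsilon'<\varepsilon$. Assume every point is within distance $d_0$ of $\{V\le-\gamma\}$, where $\gamma>0$.*

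*There are priors $\pi_\sigma$, with positive continuous densities, exponential tails, and all the orthogonal symmetries of $V$, such that as $\sigma\to0$,*
$$\operatorname{Lip}(s-\nabla V)\to0,\qquad\mathcal L(R^\star)/\mathcal L(s)\to1,\qquad\sup_{\{V\le-\gamma\}}\|R^\star-\nabla V\|\to0.$$

*Proof.* Set $\tau=(\varepsilon-\varepsilon')/2$, $M=2+2\ell d_0$, and $\lambda=\tau/M$. Constants $C$ are independent of $\sigma\le1$ and of the points considered.

**Step 1: The prior.** The function $\Phi=\frac12\|\cdot\|^2-V$ satisfies $I/2\preceq\nabla^2\Phi\preceq CI$. Its conjugate $\Phi^*$ is therefore strongly convex, with bounded second and third derivatives. The function
$$W(x)=\Phi^*(x)-\tfrac12\|x\|^2=\sup_y\{V(y)-\tfrac12\|x-y\|^2\}$$
is bounded. Define
$$\pi_\sigma(x)\propto\exp\big(-W(x)/\sigma^2-\lambda\|x\|/2\big).$$

Let $x_y=\nabla\Phi(y)=y-\nabla V(y)$. Given $Y=y$, the variable $u=(X-x_y)/\sigma$ has density proportional to $e^{-Q(u)}$, where
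$$Q(u)=\frac{\Phi^*(x_y+\sigma u)-\Phi^*(x_y)-\sigma\langle y,u\rangle}{\sigma^2}+\frac\lambda2\big(\|x_y+\sigma u\|-\|x_y\|\big).$$
Taylor's theorem gives $Q(u)\ge\|u\|^2/C-C$ and
$$\big|Q(u)-\tfrac12\langle u,(I-\nabla^2V(y))^{-1}u\rangle\big|\le C\sigma(\|u\|+\|u\|^3).$$
Hence, uniformly in $y$, the conditional mean of $u$ tends to $0$ and its covariance tends to $I-\nabla^2V(y)$. It follows that $s-\nabla V$ and its Jacobian tend to zero uniformly. This proves the first limit, and shows that $\mathcal L(s)\ge\sigma^2d/4$ for small $\sigma$.

Since $W(x_y)+\frac12\|x_y-y\|^2=V(y)$ and $x_y-y$ is bounded, the same substitution gives a normalizing constant $c_\sigma$ with
$$C^{-1}\le\frac{p(y)}{c_\sigma\exp(-V(y)/\sigma^2-\lambda\|y\|/2)}\le C.\tag{10}$$

**Step 2: A comparison residual.** Extend $\nabla V$ from $\{V\le0\}$ to an $\varepsilon'$-Lipschitz map $F$ by Kirszbraun's theorem. Composing with the projection onto a large ball, we may take $F$ bounded. Put $R_0=F+s-\nabla V$. For small $\sigma$,
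$$\operatorname{Lip}(R_0-\beta I)\le\ell-\tau,\qquad\|R_0-s\|\le C,\qquad R_0=s\ \text{ on }\{V\le0\}.$$

By (10), $\int_{\{V>0\}}p\le Cc_\sigma$. Integrating (10) over a fixed ball on which $V\le-\gamma/2$ gives $c_\sigma\le Ce^{-\gamma/(2\sigma^2)}$. Thus
$$0\le\mathcal L(R^\star)-\mathcal L(s)\le\int\|R_0-s\|^2p\le Ce^{-\gamma/(2\sigma^2)}.$$
This proves the second limit.

**Step 3: Localization.** Let $\tilde R$ minimize the risk over the closed convex set
$$\mathcal C_M=\{R\in\mathcal C:\sup\|R-R_0\|\le M\},$$
and put $E=\tilde R-R_0$. Fix $y_0$ with $V(y_0)\le-\gamma$, and let $\chi(y)=e^{-\lambda\|y-y_0\|}$. Almost everywhere,
$$\|D(\tilde R-\chi E)-\beta I\|\le(1-\chi)\ell+\chi(\ell-\tau)+\lambda\chi M=\ell.$$
So $\tilde R-\chi E\in\mathcal C_M$. The projection inequality gives $\int\chi\langle\tilde R-s,E\rangle p\le0$. With (10), this yields
$$\int\chi\|E\|^2p\le\int\chi\langle s-R_0,E\rangle p\le C\int_{\{V>0\}}\chi p\le Cc_\sigma e^{-\lambda\|y_0\|/2}.\tag{11}$$

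Suppose $\|E(y_0)\|\ge\xi>0$. Then $\|E\|\ge\xi/2$ and $V\le-\gamma/2$ on a ball around $y_0$ whose radius is independent of $y_0$ and $\sigma$. By (10), the left side of (11) is at least
$$c(\xi)\,c_\sigma e^{-\lambda\|y_0\|/2}e^{\gamma/(2\sigma^2)}$$
for some $c(\xi)>0$. This contradicts (11) for small $\sigma$, uniformly in $y_0$.

Hence $E\to0$ uniformly on $\{V\le-\gamma\}$. Since $E$ is $2\ell$-Lipschitz, we also have $\sup\|E\|\le1+2\ell d_0=M-1$ for small $\sigma$.

**Step 4: Removing the bound $M$.** If $R\in\mathcal C$ and $R-R_0$ is bounded, a short step from $\tilde R$ towards $R$ stays in $\mathcal C_M$. Convexity then gives $\mathcal L(\tilde R)\le\mathcal L(R)$.

For general $R\in\mathcal C$, fix $\vartheta\in(0,1)$ and set
$$R_n=R_0+\vartheta\chi_n(R-R_0),\qquad\chi_n(y)=\max\{0,\,1-n^{-1}\log(1+\|y\|)\}.$$
Then $R_n-R_0$ is bounded. Since $R-R_0$ grows at most linearly, almost everywhere
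$$\|DR_n-\beta I\|\le\ell-(1-\vartheta)\tau+O(1/n).$$
So $R_n\in\mathcal C$ and $\mathcal L(\tilde R)\le\mathcal L(R_n)$ for large $n$. Let $n\to\infty$ and then $\vartheta\to1$. Dominated convergence gives $\mathcal L(\tilde R)\le\mathcal L(R)$.

Therefore $\tilde R=R^\star$, and Steps 1 and 3 give the third limit. ∎

**Proof of Theorem 1.** Take $\delta\le1/4$ with $\varepsilon\delta\le1/2$. Apply Lemma 9 to $(1-2\delta)G/\varepsilon$, with a large $t\ge2B$. Then apply Lemma 10 to $\varepsilon'V$, with $0<\varepsilon'<\varepsilon$, $\gamma=\varepsilon'\delta/2$, and $d_0=t+1$.

Choose $\varepsilon'$ close to $\varepsilon$, and then $\sigma$ small. We obtain $\operatorname{Lip}(s)\le(1+2\delta)\varepsilon$, $\mathcal L(R^\star)\le(1+\delta)\mathcal L(s)$, and
$$\|R^\star-\varepsilon\nabla V\|\le\delta/t\quad\text{on }\{V\le-\delta/2\}.$$
The symmetry $w\mapsto-w$ gives $R_w^\star(x,0)=0$.

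Fix $\bar x\in\delta\mathbb Z^m$ and its four points $y_j$. If $\|w\|\le B$, then $(\bar x,w)$ is a convex combination of these points with variance $\rho^2-\|w\|^2$. Apply Lemma 7 to $R^\star-\beta I$, with $\ell'=\beta+\varepsilon a/\rho$ and $\xi=\delta/t$. It gives
$$\|R^\star(\bar x,w)-\varepsilon(g,-aw/\rho)\|^2\le2\ell\varepsilon\rho(\rho-a)+2\ell\rho\delta/t+\delta^2/t^2=O(\delta).$$

Moreover, $\|\varepsilon g-G(\bar x)\|=O(\delta)$ and $(1-a/\rho)\|w\|\le3\delta/t$. Every $x$ is within $\delta\sqrt m/2$ of a lattice point, so
$$\|R^\star(x,w)-(G(x),-\varepsilon w)\|=O(\sqrt\delta).$$
Here the constants depend only on $m,\beta,\varepsilon$, and $\sup\|G\|$. Taking $\delta$ small completes the proof. ∎

### 7.3 Analysis of the iterations

**Proof of Theorem 2.** Apply Theorem 1 with $m=1$, $G\equiv1$, $B=1$, and tolerance $\min\{\eta,1/2\}$. Then $R_x^\star\ge1/2$ when $\|w\|\le1$. Since $R^\star$ is $\Lambda$-Lipschitz and $R_w^\star(x,0)=0$, we have $\|R_w^\star(x,w)\|\le\Lambda\|w\|$ everywhere.

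Suppose $(x,b+u)$ solves (3), and put $v=b+(1-\alpha)u$. Then $R^\star(x,v)=(0,-\alpha u)$. Thus $\alpha\|u\|\le\Lambda\|v\|$, and
$$\|v\|\le\|b\|+\frac{\Lambda|1-\alpha|}{\alpha}\|v\|.$$
The hypothesis on $b$ gives $\|v\|\le1$, contradicting $R_x^\star(x,v)=0$. The iteration maps are continuous, so without a fixed point no orbit converges. This proves (a).

For (b), we have $s\in\mathcal C(\beta,(1+\eta)\varepsilon)$. The optimal denoiser in this class is therefore the MMSE denoiser, and Lemma 8 applies. ∎

**Proof of Corollary 3.** The MMSE residual of the product prior acts blockwise. Given an admissible residual on $\mathbb R^{3n}$, average its $j$th output block over the other noisy input blocks. The result is admissible on $\mathbb R^3$. By Jensen's inequality, its distance to $s$ has not increased.

Applying $R^\star$ blockwise is admissible on $\mathbb R^{3n}$, so it is the unique minimizer. Equation (3) therefore splits into $n$ equations. The measurement blocks are independent with a common positive density, so each satisfies the hypothesis of Theorem 2(a) with the same positive probability. One such block excludes a fixed point. ∎

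**Proof of Theorem 4.** Both iterations have the form
$$(x,w)\mapsto(c_1x,c_2w)-R(e_1x,e_2w).$$
For FBS, $c_i=e_i=1-\alpha\mu_i$. For DRS, $c_i=1/(1+\alpha\mu_i)$ and $e_i=(1-\alpha\mu_i)c_i$. In both cases $q(\mu_i)=|c_i|+\varepsilon|e_i|$, and $q(\mu_1)>1$ implies $c_1e_1\ne0$.

Choose $0<\gamma_2<\gamma_1$ with $\gamma_1+\gamma_2=\varepsilon|e_1|$ and $|c_1|+\gamma_1>1$. By decreasing $r$ and increasing $B$, we may assume $r<\min\{1,\gamma_2\}$ and $B\ge3+2\gamma_1$.

Let $\varphi(\rho)=\max\{-1,\min\{\rho,2-\rho\}\}$. Define $\Gamma(0)=0$ and, for $\rho=\|x\|>0$,
$$\Gamma(x)=\operatorname{sgn}(c_1)\gamma_1\varphi(\rho)\frac x\rho+\gamma_2\min\{\rho,1\}\frac{Jx}\rho.$$
The two summands are $\gamma_1$- and $\gamma_2$-Lipschitz. So $G(x)=-\Gamma(x/e_1)$ is bounded and $\varepsilon$-Lipschitz.

The residual $(G(x),-\varepsilon w)$ would produce the iteration
$$x^+=c_1x+\Gamma(x),\qquad w^+=(c_2+\varepsilon e_2)w.$$
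The radial and tangential components of $x^+$ have lengths $\big||c_1|\rho+\gamma_1\varphi(\rho)\big|$ and $\gamma_2\min\{\rho,1\}$. Hence, for $\rho\ge r$,
$$\|x^+\|\ge\min\{(|c_1|+\gamma_1)r,\gamma_2\}>r,\qquad\|x^+-x\|\ge\gamma_2r.\tag{12}$$
Under the hypotheses of (b), we have $|c_1|,|e_1|,|e_2|\le1$. For $\|x\|,\|w\|\le B$, this gives
$$\|x^+\|\le B-\gamma_1+\gamma_2<B,\qquad\|w^+\|\le q(\mu_2)B<B.\tag{13}$$

These bounds have uniform margins. Apply Theorem 1 with a tolerance below half of each margin. The subspace $w=0$ is invariant for $R^\star$, so (12) proves (a).

For (b), Lemma 6 shows that every admissible $R$ with sufficiently small excess risk is within the same tolerance of $R^\star$ on $\{\|x\|,\|w\|\le B\}$. By (12) and (13), the set $\{r\le\|x\|\le B,\ \|w\|\le B\}$ is invariant, and the step lengths on it are bounded away from zero. ∎

**Proof of Theorem 5.** Translate coordinates so that $0$ minimizes $f$. Membership in $\mathcal C(\beta,0)$ is equivalent to
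$$\|R(y)-R(y')\|^2\le2\beta\langle R(y)-R(y'),y-y'\rangle\quad\text{for all }y,y'.\tag{14}$$
The class is closed under adding constants, so $\mathbb ER^\star(Y)=0$.

Suppose $\langle R^\star,e\rangle\equiv0$ for a unit vector $e$. For $0<\tau\le2\beta$, the residual $R^\star(y)+\tau\langle e,y-\mathbb EY\rangle e$ satisfies (14). Its risk is
$$\mathcal L(R^\star)-2\tau\sigma^2+\tau^2\operatorname{Var}\langle e,Y\rangle,$$
contradicting optimality for small $\tau$.

Thus each $\langle R^\star,e\rangle$ has mean zero and is not identically zero, so it takes a positive value. By compactness of the sphere, there are finitely many points $y_j$ and $c>0$ such that $\max_j\langle R^\star(y_j),v\rangle\ge c\|v\|$ for all $v$.

Write $r=R^\star(v)$ and $r_j=R^\star(y_j)$. By (14),
$$\langle r,v\rangle\ge\frac{\|r-r_j\|^2}{2\beta}+\langle r-r_j,y_j\rangle+\langle r_j,v\rangle.$$
Since $\beta<1$, maximizing over $j$ gives a constant $C$ with
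$$\langle r,v\rangle\ge\tfrac12\|r\|^2+c\|v\|-C.\tag{15}$$

The map $T=H^\star(I-\alpha\nabla f)$ is a composition of averaged maps, hence averaged. For $\vartheta\in(0,1)$, let $z$ be the fixed point of the contraction $\vartheta T$. Put $g=\alpha\nabla f(z)$, $v=z-g$, and $r=R^\star(v)$. Then $g+r=(1-1/\vartheta)z$. Cocoercivity of $\nabla f$ gives $\langle g,z\rangle\ge\|g\|^2/(\alpha L)$. With (15), we get
$$0\ge\langle g+r,z\rangle=\langle g,z\rangle+\langle r,g\rangle+\langle r,v\rangle\ge\Big(\frac1{\alpha L}-\frac12\Big)\|g\|^2+c\|v\|-C.$$
So $z=v+g$ stays bounded as $\vartheta\to1$, and any limit point is a fixed point of $T$. The iterates of an averaged map on $\mathbb R^d$ that has a fixed point converge (Bauschke & Combettes, 2017). ∎
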